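# Learning Item Prices in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anonymous item pricing has one parameter for each of $k$ items, however many buyers there are. We ask whether its pseudo-dimension is likewise independent of the number $n$ of buyers. Counting hyperplanes leaves a term $k\log n$. The $O(k^2)$ bound stated by Morgenstern and Roughgarden (2016) has no such term, but we show that it fails as soon as two items are complements. Our main result is that for subadditive buyers the growth in $n$ stops. With $c$ copies of each item, the pseudo-dimension for any number of buyers is at most a constant times its value for $ck^2$ buyers, plus $O(k\log(2k)\log(2c))$. The product of logarithms is necessary: for unit-demand buyers in large markets the pseudo-dimension is $\Theta(k\log k\log(2c))$. For unit-demand buyers and one copy of each item, it is $\Theta(k\log(2\min\{n,k\}))$ for all $n$ and $k$.

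## 1 Introduction

A seller with a limited stock posts a price for each item, and buyers arrive one at a time and take their favorite bundles from what is left. When the prices are tuned on records of past markets, the seller needs average revenue on those records to predict future revenue. Morgenstern and Roughgarden (2016) proposed to guarantee this by bounding the pseudo-dimension of the class of item pricings.

Such a seller may have ten items and a million visitors. Does she need more records than a seller with a hundred visitors? Her revenue depends only on what is sold, and not on who buys it. If buyers are additive, the sales of an item depend only on the few highest values for it, and the size of the market is plainly irrelevant.

Substitution breaks this reasoning. A buyer with an unremarkable value for one item may take it just before someone else, who then switches to a second item, which displaces a third buyer, and so on. We will see that in a single market of unit-demand buyers, exponentially many buyers can each affect the revenue at suitable prices.

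**Our Main Results.** We answer the following question.

> With the items and their supply held fixed, does the pseudo-dimension of anonymous item pricing keep growing with the number of buyers? If it stops, where does it stop?

Our main contribution is a reduction, for subadditive valuations, from markets of any size to markets with $ck^2$ buyers (Theorem 3.6). Its additive cost is $O(k\log(2k)\log(2c))$, and a construction with unit-demand buyers shows that this cost is optimal. The table lists the resulting bounds on the pseudo-dimension.

| Valuations | Copies | Hyperplane counting | This paper |
|---|---|---|---|
| Unit-demand | $1$ | $O(k\log(2nk))$ | $\Theta(k\log(2\min\{n,k\}))$, Theorem B.1 |
| Unit-demand | $c$ | $O(k\log(2nk))$ | $\Theta(k\log k\log(2c))$ for large $n$, Theorem 4.2 |
| Subadditive | $c$ | $O(k^2+k\log n)$ | $O(k^2+k\log(2k)\log(2c))$, Corollary 4.1 |
| Gross substitutes, submodular, XOS or subadditive | $1$ | $O(k^2+k\log n)$ | Same order for all $n\ge k^2$, Corollary 4.3 |
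| General | $1$ | $O(k^2+k\log n)$ | At least $(k-1)\lfloor\log_2 n\rfloor$, Theorem 4.5 |

The upper bounds give sample complexity guarantees free of $n$, even for correlated buyers. With complements, no learning algorithm has such a guarantee, even for three items and independent buyers (Theorem 4.5). Our unit-demand lower bounds concern the pseudo-dimension, and we do not claim them for every learning algorithm.

### 1.1 Related Work

Morgenstern and Roughgarden (2016) prove an $O(k\log k)$ bound for additive buyers. They also state an $O(k^2)$ bound for arbitrary valuations (Corollary 4.4 of the arXiv version). The step that removes $n$ from that proof is invalid (Remark 4.6), although their conclusion that polynomially many samples suffice is unaffected. Corollary 4.1 recovers their bound for subadditive buyers by a different argument.

Balcan, Sandholm and Vitercik (2018) partition price space by hyperplanes, which gives the third column of the table. The same method leaves a logarithmic dependence on $n$ in the work of Dütting et al. (2024) on sale probabilities and of Teng and Wang (2026) on resource allocation. For a single item and a bounded number of price changes, Jin et al. (2024) obtain bounds independent of $n$. Sundar et al. (2026) show that the revenue of one uniform price offered to $n$ bidders has pseudo-dimension $\Theta(\log n)$. By our results, this requires a supply that grows with $n$. We know of no earlier valid bound independent of $n$ for several items and unit-demand buyers.

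We borrow several techniques. Lemma 3.4 is modeled on probabilistic proofs of set-pair inequalities in the style of Bollobás (1965). Theorem 3.5 uses the standard union-by-size charging argument. Storing many bits in one real parameter is familiar from lower bounds for neural networks (Bartlett, Maiorov and Meir, 1998). Appendix B combines color-coding (Alon, Yuster and Zwick, 1995) with the count of regions in a tropical hyperplane arrangement (Develin and Sturmfels, 2004).

## 2 Preliminaries

**Markets and Prices.** There are $k$ items, with $c\ge1$ copies of each. A valuation is a monotone function $v:2^{[k]}\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. It is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$, and *unit-demand* if $v(S)=\max_{j\in S}v(\{j\})$. A *market* is a sequence of valuations, one per buyer.

At prices $p\in\mathbb R^k_{\ge0}$, each buyer in turn takes one copy of each item in the bundle $S$ that maximizes $v(S)-\sum_{j\in S}p_j$ among bundles in stock. Ties go to the bundle with fewer items, and then to the lexicographically first. The *sales vector* records the number of copies sold of each item, and the revenue is its inner product with $p$.

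The *restriction* of $v$ to $E\subseteq[k]$ is the valuation $S\mapsto v(S\cap E)$. A buyer with this valuation behaves as $v$ would if allowed to choose only from $E$. A nonempty class $\mathcal V$ of valuations is *hereditary* if it is closed under restriction. All classes in the table are hereditary.

We use subadditivity only through the following observation.

**Observation 2.1.** *A subadditive buyer takes only items $j$ with $v(\{j\})>p_j$. If such an item is in stock, she takes something.*

Indeed, if she takes $S\ni j$, the tie-breaking rule gives $p_j<v(S)-v(S\setminus\{j\})\le v(\{j\})$. The second statement is immediate.

**Learning Theory.** Given $m$ markets and real targets $r_1,\dots,r_m$, a price vector *labels* market $s$ according to whether its revenue is at least $r_s$. The markets are *shattered* if, for some targets, all $2^m$ labelings occur. The pseudo-dimension $\mathrm{PD}(\mathcal V,n)$ is the largest size of a shattered subset of $\mathcal V^n$. We suppress $k$ and $c$ in this notation, and all implied constants are absolute. For hereditary $\mathcal V$, padding with zero valuations shows that $\mathrm{PD}(\mathcal V,n)$ is nondecreasing in $n$.

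**Theorem 2.2** (see Anthony and Bartlett, 1999). *Suppose a class of functions has pseudo-dimension at most $d$, where $d\ge 1$.*

1. *It induces at most $(em/d)^d$ labelings of $m\ge d$ points with fixed targets.*
2. *If its values lie in $[0,H]$, then $O\big((H/\epsilon)^2(d\log(H/\epsilon)+\log(1/\delta))\big)$ samples estimate all its expectations to within $\epsilon$, with probability $1-\delta$.*

We also use the standard fact that $M\ge k$ affine functions on $\mathbb R^k$ have at most $(2eM/k)^k$ sign vectors in $\{-,0,+\}^M$.

**Lemma 2.3** (after Balcan, Sandholm and Vitercik, 2018). *If each valuation in $\mathcal V$ only ever chooses among at most $\beta$ bundles, then $\mathrm{PD}(\mathcal V,n)=O(k\log(2n\beta))$.*

To see this, note that the signs of $mn\beta^2$ affine functions of $p$ determine every purchase in $m$ markets. Given the purchases, $m$ more signs determine the labels. Shattering $m\ge k$ markets therefore requires $2^m\le(2emn\beta^2/k)^k(2em/k)^k$.

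## 3 A Framework for Bounding Pseudo-dimension Via Pivotal Buyers

A price vector determines which buyers might want each item, and also how those buyers choose among items. We separate these two roles and show that the first has few possibilities that matter. Proofs for this section appear in Appendix C.

Fix a sample of $m$ markets, each with $n$ subadditive buyers. For each item $j$, fix a *ranking* of all $mn$ buyers in nonincreasing order of their value for $\{j\}$.

**Definition 3.1 (Critical cutoffs).** A *cutoff* is a vector $q\in\{0,\dots,mn\}^k$. A buyer is *$q$-eligible* for $j$ if she is among the first $q_j$ buyers in the ranking for $j$. Given prices $p$, let $q(p)_j$ be the number of buyers who value $\{j\}$ above $p_j$.

For $q\le q(p)$, the *$(p,q)$-run* of a market offers the prices $p$ but lets each buyer choose only among items for which she is $q$-eligible. Such a $q$ is *faithful for $p$* if, in every market of the sample, this run has the same sales vector as the ordinary pricing $p$. A cutoff is *critical* if it is a coordinatewise minimal faithful cutoff for some $p$.

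By Observation 2.1, $q(p)$ is faithful for $p$. So every $p$ has a faithful cutoff that is critical.

**Example 3.2.** Let $k=c=1$. A cutoff $q\le q(p)$ is faithful exactly when it retains the top-ranked buyer of each market in which the item sells. A critical cutoff is therefore zero or the rank of some market's top-ranked buyer. At most $m+1$ of the $mn+1$ cutoffs are critical.

With more items, the role of the top-ranked buyer is played by those whose decisions have a lasting effect. A *run* of a market is any sequence of stock vectors $X_1=(c,\dots,c),X_2,\dots,X_{n+1}$ in which buyer $i$ turns $X_i$ into $X_{i+1}$ by taking a bundle in stock. A buyer *obeys* $q$ if she takes only items for which she is $q$-eligible, and takes something whenever such an item is in stock. In a $(p,q)$-run, everyone obeys $q$.

**Definition 3.3 (Pivotal buyers).** Fix a market of the sample, an interval $I\subseteq[n]$ and a set $G\subseteq[k]$. A buyer $x\in I$ is *$(I,G)$-pivotal* if there are a cutoff $q$ and two runs $X,X'$ such that:

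1. In both runs, every buyer other than $x$ obeys $q$, and $x$ takes only items for which she is $q$-eligible.
2. $X_i=X'_i$ for all $i\le x$, and $X_i\ne X'_i$ for all $x<i\le n+1$.
3. In both runs, buyers in $I$ take only items in $G$.

We call $x$ *pivotal* if she is $([n],[k])$-pivotal.

Throughout the paper, let $\gamma=30(c+1)^2$.

**Lemma 3.4.** *Each market has at most $\gamma^{|G|}$ buyers who are $(I,G)$-pivotal.*

In a critical cutoff, the lowest-ranked eligible buyer for each item is pivotal. The lemma thus bounds the number of critical cutoffs by $(m\gamma^k+1)^k$, which is already free of $n$. The next theorem lowers the exponent of $\gamma$ from $k$ to about $\log k$.

**Theorem 3.5.** *The sample has at most $(m\nu)^k$ critical cutoffs, where $\nu=k^3\gamma^{3+\log_2k}$.*

The idea is to describe each coordinate of the cutoff in terms of one other coordinate. The cutoff of a single item outside $G$ can locate a time interval in which only items of $G$ are sold. Lemma 3.4 then identifies a pivotal buyer in that interval at a cost proportional to $|G|$. By always describing the smallest remaining group of items, we charge each item only logarithmically many times.

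Once the cutoff is fixed, at most $ck^2$ buyers in each market can buy anything. This yields our reduction.

**Theorem 3.6.** *For every hereditary class $\mathcal V$ of subadditive valuations and every $n$,*
$$\mathrm{PD}(\mathcal V,n)=O\big(\mathrm{PD}(\mathcal V,ck^2)+k\log(2k)\log(2c)\big).$$

The proof applies to any objective determined by the prices and the sales vector. Examples are profit net of production costs and the indicator that a given item is sold.

## 4 Consequences for Learning Item Prices

We now apply the reduction and examine its limits. Proofs not given here are in Appendix C. Combining Theorem 3.6 with Lemma 2.3 for $\beta=2^k$ gives the first consequence.

**Corollary 4.1.** *For subadditive buyers and every $n$, the pseudo-dimension is $O(k^2+k\log(2k)\log(2c))$.*

For the class $\mathcal U$ of unit-demand valuations, the reduction gives the exact order of growth.

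**Theorem 4.2.** *For all $k\ge5$ and $c\ge1$,*
$$\sup_n\mathrm{PD}(\mathcal U,n)=\Theta(k\log k\log(2c)).$$

When $c=k$, the supremum is $\Theta(k\log^2k)$, while Lemma 2.3 gives $O(k\log k)$ for polynomially many buyers. So the additive term in Theorem 3.6 cannot be dropped. When $c=1$, Theorem B.1 shows that this term is $O(\mathrm{PD}(\mathcal U,k^2))$, and we obtain the following.

**Corollary 4.3.** *Let $c=1$, and let $\mathcal V$ be a hereditary class of subadditive valuations containing $\mathcal U$. Then $\mathrm{PD}(\mathcal V,n)=\Theta(\mathrm{PD}(\mathcal V,k^2))$ for every $n\ge k^2$.*

The $ck^2$ buyers retained by the reduction depend on the prices. One can instead retain a single set of buyers for all prices, but it must be exponentially large. Call a subsequence of a market a *kernel* if it has the same sales vector as the whole market at every price vector.

**Theorem 4.4.** *Every subadditive market has a kernel with at most $\gamma^k$ buyers. For $k\ge3$, there is a unit-demand market all of whose kernels have at least $(c+1)^{\lfloor(k-1)/2\rfloor}$ buyers.*

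Finally, subadditivity cannot be dropped.

**Theorem 4.5.** *Let $c=1$ and $n\ge2$.*

1. *For general valuations, the pseudo-dimension is at least $(k-1)\lfloor\log_2n\rfloor$. This holds even if each valuation is additive apart from an arbitrarily small bonus on one pair of items.*
2. *Let $k=3$, with independent single-minded buyers and revenue always at most $1.01$. An algorithm that, with probability at least $1/2$, returns prices whose expected revenue is within $1/5$ of the best item pricing needs at least $\log_2(n-1)-1$ samples.*

*Proof.* (1) Fix an item $z$, and let $\delta=1/(2n)$ and $0<\eta<\delta/2$. Let $f_b(i)$ be the $b$th lowest bit of $i-1$. For each item $x\ne z$ and each $1\le b\le\lfloor\log_2n\rfloor$, form the market in which buyer $i$ has valuation
$$v_i(S)=i\delta\,\mathbf 1[x\in S]+(1-\eta)\mathbf 1[z\in S]+2\eta f_b(i)\,\mathbf 1[\{x,z\}\subseteq S].$$
Set $p_z=1$ and $p_x=(a_x-\frac12)\delta$, where $a_x\in[n]$. Buyers before $a_x$ take nothing. Buyer $a_x$ takes $x$, and takes $z$ exactly when $f_b(a_x)=1$. Nobody buys $z$ alone. Hence the revenue is at least $1$ exactly when $f_b(a_x)=1$, and varying the numbers $a_x$ shatters these markets.

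(2) Call the items $x,z,z'$ and the buyers $0,\dots,N$, where $N=n-1$. Let $\delta=1/(100N)$. Buyer $0$ wants either $\{z\}$ or $\{z'\}$, with equal probability, at value $1/2$. Each buyer $i\ge1$ is either *large*, wanting all three items at value $1+i\delta$, or *small*, wanting $\{x\}$ at value $i\delta$. Under the distribution $D_a$, for $a\in[N]$, buyer $a$ is always large and the other sizes are fair coin flips.

The prices $p_z=p_{z'}=\frac12+\frac\delta8$ and $p_x=(a-\frac12)\delta$ earn more than $1$ under $D_a$. At any prices the revenue is at most $1.01$, and it is at most $0.51$ unless a large buyer buys. If $\min\{p_z,p_{z'}\}<1/2$, buyer $0$ takes an item with probability at least $1/2$, so the expected revenue is at most $0.76$.

Otherwise, let $i(p)$ be the first $i$ with $i\delta>p_x$. If there is none, nothing is sold. No buyer before $i(p)$ buys. If $i(p)\ne a$, then with probability $1/2$ she is small and takes $x$, so the expected revenue is again at most $0.76$.

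A successful algorithm therefore identifies $a$. Any outcome of $m$ samples is at most $2^m$ times as likely under $D_a$ as when all sizes are fair coin flips. Summing over $a$ gives
$$N/2\le\sum_a\Pr_{D_a}[\text{the algorithm names }a]\le2^m.\qquad\blacksquare$$

**Remark 4.6.** Part (1) contradicts the $O(k^2)$ bound for general valuations in Morgenstern and Roughgarden (2016). Their proof passes from allocations to sets of sold items through their Observation 1, which asserts that merging labels preserves linear separability. For a counterexample, take the functions $h_a(b)=(a,b)$ with $a\in[n]$. They are separable in two dimensions, using weights $(a,1)$ and features $(a',-a'^2/2-\mathbf 1[b'\ne b])$ for the label $(a',b')$. Replacing each label $(a,b)$ by $f_b(a)$ gives a binary class of VC dimension $\lfloor\log_2n\rfloor$. A binary class separable in two dimensions has VC dimension at most $2$.

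## A Open Problems

1. Can $k^2$ be replaced by $O(k)$ in Corollary 4.3? Theorem B.1 shows that it can for unit-demand buyers.
2. For $c=k$, how many buyers are needed to reach the bound of Theorem 4.2? Lemma 2.3 shows that $k^{\Omega(\log k)}$ are necessary, and our construction uses $k^{O(k)}$.
3. Does the factor $\log k\log(2c)$ appear in the sample complexity of every algorithm that finds near-optimal prices?

## B A Tight Bound for Unit-Demand Buyers at Every Market Size

**Theorem B.1.** *If $c=1$, then $\mathrm{PD}(\mathcal U,n)=\Theta(k\log(2\min\{n,k\}))$ for all $n,k\ge1$.*

*Proof. Lower bound.* For each item, take a market whose only nonzero buyer values only that item, at $2$. Prices in $\{1,3\}^k$ shatter these $k$ markets. This suffices when $\min\{n,k\}\le4$.

Otherwise let $\ell=\min\{n-1,\lfloor(k-1)/2\rfloor\}\ge2$. Set aside items $w_1,\dots,w_\ell$, priced at $1$, and an item $z$, priced at $P=5\ell+1$. Price each remaining item $x$ at $4a_x$, where $a_x\in[\ell]$. For each such $x$ and each $1\le b\le\lfloor\log_2\ell\rfloor$, form the following market, with $f_b$ as in Theorem 4.5:

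- Buyer $i\le\ell$ values $w_i$ at $2$ and $x$ at $4i+2$.
- Buyer $\ell+1$ values $z$ at $P+1$, and values $w_i$ at $3$ whenever $f_b(i)=0$.

All other values are zero. Buyer $a_x$ takes $x$, and every other buyer $i\le\ell$ takes $w_i$. Buyer $\ell+1$ then takes $z$ exactly when $f_b(a_x)=1$, which is exactly when the revenue reaches $P$. This shatters $(k-1-\ell)\lfloor\log_2\ell\rfloor$ markets.

*Upper bound.* Theorem 3.6 and Lemma 2.3, with $\beta=k+1$, give $O(k\log(2k))$. It remains to prove $O(k\log(2n))$.

First consider $M\ge k$ unit-demand buyers who face common prices with unlimited supply. We claim that their choices form at most $(2eM/k)^k$ patterns. Raising each $p_j$ by $j\eta$, for small $\eta>0$, preserves every choice and makes it strictly best among the empty set and the single items. Suppose two different patterns had the same sales vector. Their total payments would agree at any prices, so summing utilities would show that each has strictly greater total value than the other. Hence the sales vector determines the pattern, and there are at most $\binom{M+k}{k}\le(2eM/k)^k$ patterns.

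Now suppose that $m\ge k$ markets are shattered, and fix one price vector for each labeling. Color the items independently and uniformly with $16n^2$ colors. Call a market *clean* at $p$ if its sold items have distinct colors. At most $n$ items are sold, so a market is unclean with probability at most $1/32$. By Markov's inequality and averaging, there is a coloring under which at least half of our price vectors leave at most $m/16$ markets unclean. Fix it.

For each buyer and each ordered pair of colors, possibly equal, create a *probe*: the buyer restricted to items of those colors, facing unlimited supply. There are $M=256mn^5$ probes.

The probes' choices determine all purchases in a clean market, by induction on the buyers. Given the earlier purchases, all items of unused colors are in stock. By cleanliness, the next buyer takes her favorite among these items, or nothing. Her one-color probes reveal her favorite of each color, and her two-color probes compare these favorites.

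So each of at least $2^{m-1}$ labelings is determined by three things:

- the unclean markets and their labels, with at most $(32e)^{m/16}\le2^{m/2}$ possibilities;
- the choices of the probes;
- the signs of at most $m$ affine functions of $p$, which are fixed by the first two.

It follows that $2^{m-1}\le2^{m/2}(2eM/k)^k(2em/k)^k$, and so $m=O(k\log(2n))$. $\blacksquare$

## C Omitted Proofs

**Proof of Lemma 3.4.** Let $g=|G|$. For each $(I,G)$-pivotal buyer $x$, fix a cutoff and two runs as in Definition 3.3. Call a buyer in $I$ *active for $x$* if she takes something in at least one of these runs. At most $2cg$ buyers are active, and $x$ is one of them. Define a partial coloring $\chi_x$ of $I$ as follows.

- For each $j\in G$, color *green* the first buyer who takes $j$ in exactly one of the two runs, if she exists and lies in $I$.
- Color all other active buyers *red*.
- For each $j\in G$, consider the inactive buyers of $I$ who precede $x$. If there are any, color *blue* the one ranked highest for $j$.

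The three colors are used on disjoint sets, and no green buyer precedes $x$.

We claim that for any two $(I,G)$-pivotal buyers $y<x$, some buyer receives different colors under $\chi_y$ and $\chi_x$. Let $q,X,X'$ be the cutoff and runs fixed for $y$. The stocks $X_x$ and $X'_x$ differ in some item $j$. Let $t$ be the first buyer who takes $j$ in exactly one of these runs. Then $y\le t<x$, so $t\in I$ and $j\in G$. Thus $t$ is green under $\chi_y$, and she is $q$-eligible for $j$.

If $t$ is active for $x$, then she is red under $\chi_x$ because she precedes $x$, and the claim holds.

Otherwise, $\chi_x$ colors blue some buyer $b<x$ in $I$ who is ranked at least as high as $t$ for $j$. This buyer is also $q$-eligible for $j$. One of $X,X'$ has $j$ in stock when $x$ arrives, and therefore also when $b$ arrives. Either $b=y$, or $b$ obeys $q$ and takes something in that run. In both cases $b$ is active for $y$, so she is red or green under $\chi_y$. This proves the claim.

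Now color the buyers of $I$ independently: green with probability $1/(2c+2)$, blue with the same probability, and red otherwise. By the claim, the events that this coloring extends $\chi_x$ are pairwise disjoint. Each has probability at least
$$(2c+2)^{-2g}\Big(\frac{c}{c+1}\Big)^{2cg}\ge\big(4e^2(c+1)^2\big)^{-g}\ge\gamma^{-g}.$$
So there are at most $\gamma^g$ of them. $\blacksquare$

For a market $s$ of the sample, let $N^s_j(q_j)$ consist of the first $ck$ buyers of $s$, in arrival order, who are $q$-eligible for $j$. If there are fewer, it consists of all of them. This set depends on $q$ only through $q_j$.

**Lemma C.1.** *In a run of market $s$ in which everyone obeys $q$, each buyer who takes $j$ lies in $N^s_j(q_j)$.*

*Proof.* Every earlier buyer eligible for $j$ found it in stock, and so took at least one unit of some item. There are only $ck$ units in all. $\blacksquare$

**Proof of Theorem 3.5.**

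*Step 1: marginal buyers are pivotal.* Let $q$ be a minimal faithful cutoff for $p$, and suppose $q_j>0$. Let the buyer of rank $q_j$ for item $j$ be buyer $x$ of market $s$. Let $X$ and $X'$ be the $(p,q)$-run and the $(p,q-e_j)$-run of $s$, where $e_j$ is the $j$th unit vector.

Only the eligibility of $x$ differs between the two cutoffs. So the other markets are unaffected, and minimality gives $X_{n+1}\ne X'_{n+1}$. The runs agree until $x$ arrives. Each later buyer makes the same choice in both runs whenever she sees the same stock, so the stocks can never coincide after $x$ acts. Conditions 1 and 2 of Definition 3.3 hold, and $x$ is pivotal.

Applying Lemma C.1 to both runs gives more. For a set $G\ni j$, put
$$A_G=\bigcup_{l\in[k]\setminus G}N^s_l(q_l).$$
In either run, only buyers in $A_G$ take items outside $G$. Therefore
$$x\text{ is }(I,G)\text{-pivotal for every interval }I\ni x\text{ disjoint from }A_G.\tag{1}$$

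*Step 2: a tree of intervals.* By Lemma 3.4, each market $s$ has at most $\gamma^k$ pivotal buyers. Partition $[n]$ into at most $2\gamma^k+1\le2^{\gamma k}$ intervals so that each pivotal buyer forms an interval alone. Make these intervals, in order, the leaves of a binary tree $T_s$ of depth at most $\gamma k$. Each internal node is the union of its two children. This tree depends only on the sample.

*Step 3: describing one coordinate by another.* Add a dummy coordinate $q_0=0$. For $j\in G\subseteq[k]$, an index $l\in\{0\}\cup([k]\setminus G)$ and a value of $q_l$, define a list $\Lambda(G,l,q_l)$ of buyers as follows.

- If $l=0$, list the $([n],G)$-pivotal buyers of every market.
- If $l\ne0$, then for every market $s$ and every $y\in N^s_l(q_l)$, list $y$. Also list the $(I,G)$-pivotal buyers of $s$ for every $I$ that is the sibling in $T_s$ of a node containing $y$.

By Lemma 3.4, each list has at most $mck(1+\gamma k\cdot\gamma^{|G|})$ members. Call a number *allowed for $j$ by $(G,l,q_l)$* if it is zero or the rank, for item $j$, of a listed buyer. There are at most
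$$mk^2\gamma^{|G|+2}\tag{2}$$
allowed numbers.

We claim that for every critical $q$ and every $j\in G\subseteq[k]$, there is an $l\in\{0\}\cup([k]\setminus G)$ such that $q_j$ is allowed by $(G,l,q_l)$. If $q_j=0$, take $l=0$. Otherwise let $x,s,A_G$ be as in Step 1, and consider three cases.

- If $A_G$ is empty, then $l=0$ works by (1).
- If $x\in A_G$, choose $l\notin G$ with $x\in N^s_l(q_l)$.
- Otherwise the leaf $\{x\}$ of $T_s$ avoids $A_G$, while the root does not. Let $I$ be the highest node that contains $x$ and avoids $A_G$. Its sibling contains some $y\in N^s_l(q_l)$ with $l\notin G$. By (1), $x$ is $(I,G)$-pivotal, so this $l$ works.

*Step 4: describing all coordinates.* Fix a critical $q$. Start with the forest of isolated vertices $0,1,\dots,k$, and repeat the following $k$ times. Among the trees not containing $0$, select a smallest one, breaking ties by the index of the root. Let $j$ be its root and $G_j$ its vertex set. By Step 3, choose $\pi(j)\notin G_j$ such that $q_j$ is allowed by $(G_j,\pi(j),q_{\pi(j)})$. Make $j$ a child of $\pi(j)$.

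The result is a single tree rooted at $0$. Each selected tree either joins the tree of $0$, after which its items are never selected again, or joins a tree at least as large as itself. So each item lies in at most $1+\log_2k$ of the sets $G_j$, and
$$\sum_j|G_j|\le k(1+\log_2k).$$

There are at most $k^k$ maps $\pi$, and $\pi$ determines the whole process, including the sets $G_j$. Given $\pi$, we can specify the coordinates of $q$ from the root downward, with (2) bounding the number of choices at each vertex. The number of critical cutoffs is therefore at most
$$k^k\,(mk^2\gamma^2)^k\,\gamma^{k(1+\log_2k)}=(m\nu)^k.\qquad\blacksquare$$

**Proof of Theorem 3.6.** Let $d=\max\{1,\mathrm{PD}(\mathcal V,ck^2)\}$. Suppose a sample of $m\ge10d$ markets is shattered, and fix the targets.

For each critical $q$, form a *reduced sample*. In market $s$, keep only the buyers in $\bigcup_jN^s_j(q_j)$, restrict each to the items for which she is $q$-eligible, and pad with zero valuations. The reduced markets lie in $\mathcal V^{ck^2}$.

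Suppose $q$ is faithful for $p$. By Lemma C.1, the discarded buyers take nothing in the $(p,q)$-runs. So $p$ has the same sales vectors, and hence the same labels, on the reduced sample as on the original one. Theorems 2.2 and 3.5 now give
$$2^m\le(m\nu)^k(em/d)^d\le(m\nu)^k\,2^{m/2}.$$
Thus $m\le2k\log_2(m\nu)$, which implies $m=O(k\log(2k\nu))=O(k\log(2k)\log(2c))$. $\blacksquare$

The lower bounds in Theorems 4.2 and 4.4 use a market that reads a string of digits from the prices. Let $\epsilon_r=(4c+5)^{-r}$. For a string $w\in[c+1]^r$, put $\langle w\rangle=\sum_{i\le r}w_i\epsilon_i$. Two properties follow directly:

- If $u$ begins with $w$, then $\langle w\rangle\le\langle u\rangle<\langle w\rangle+\epsilon_r/4$.
- If $w'$ also has length $r$, then $(\langle w\rangle-\langle w'\rangle)/\epsilon_r$ is an integer whose sign gives the lexicographic order of $w$ and $w'$.

A pair of items $(y,\bar y)$ *stores* the string $u$ if $p_y=\langle u\rangle$ and $p_{\bar y}=4\langle u\rangle$. Both prices are less than $1$. Write $a_{\le r}$ for the first $r$ digits of $a$.

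**Lemma C.2.** *Let $L\ge1$, let $y_1,\bar y_1,\dots,y_L,\bar y_L,z$ be distinct items, and let $f:[c+1]^L\to\{0,1\}$. There is a unit-demand market with the following property. Suppose that $a\in[c+1]^L$, that $p_z=ck$, and that each pair $(y_r,\bar y_r)$ stores a string beginning with $a_{\le r}$. Then exactly $f(a)$ copies of $z$ are sold.*

*Proof.* The market begins with $c-1$ buyers for each $r$ who value only $y_r$, at $1$. They leave one copy of each $y_r$.

The other buyers are the nodes of the tree of strings of length at most $L$, omitting the leaves $w$ with $f(w)=0$. They arrive in post-order: the subtrees of a node's children come in increasing order, followed by the node itself.

A node $w$ of length $r$ has the values in the table. The last column gives her utility in units of $\epsilon_r$, in terms of the integer $\Delta=(\langle w\rangle-\langle a_{\le r}\rangle)/\epsilon_r$.

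| Item | Value | Utility divided by $\epsilon_r$ |
|---|---|---|
| $y_{r+1}$, if $r<L$ | $\langle w\rangle+\frac78\epsilon_r$ | in $(\Delta+\frac58,\Delta+\frac78]$ |
| $y_r$, if $r\ge1$ | $\langle w\rangle+\frac12\epsilon_r$ | in $(\Delta+\frac14,\Delta+\frac12]$ |
| $\bar y_r$, if $r\ge1$ | $4\langle w\rangle-\epsilon_r$ | in $(4\Delta-2,4\Delta-1]$ |

The root also values $z$ at $ck+\frac12$, and we write $y_0=z$. All other values are zero. The table gives three kinds of behavior:

- A node with $\Delta\le-1$ buys nothing.
- A node with $\Delta\ge1$ likes $\bar y_r$ best.
- The node $a_{\le r}$, for which $\Delta=0$, takes $y_{r+1}$ if it exists and is in stock. Otherwise she takes $y_r$ if it is in stock.

Fix $1\le r\le L$. The only nodes that value $y_r$ or $\bar y_r$ have length $r$ or $r-1$. Those that precede the position of $a_{\le r}$ have $\Delta\le-1$. So at that position, one copy of $y_r$ and all $c$ copies of $\bar y_r$ remain.

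Between $a_{\le r}$ and its parent, the only nodes of these two lengths are its later siblings. There are at most $c$ of them, and each takes $\bar y_r$. Hence the parent finds $y_r$ in stock exactly when $a_{\le r}$ has not taken it.

If $f(a)=1$, the leaf $a$ takes $y_L$. By induction toward the root, each $a_{\le r}$ takes $y_r$, and the root takes $z$. If $f(a)=0$, the leaf is absent. Then each $a_{\le r}$ with $r<L$ takes $y_{r+1}$, and $z$ is not sold. $\blacksquare$

**Proof of Theorem 4.2.** The upper bound follows from Theorem 3.6 and Lemma 2.3 with $\beta=k+1$.

For the lower bound, let $h=\lfloor\log_2((k-1)/2)\rfloor\ge1$. Set aside an item $z$, priced at $ck$. Place $2^h$ disjoint pairs of other items at the leaves of a complete binary tree of height $h$. Any remaining items are valued by no one and priced at $1$.

Give each internal node of height $t$ a *block* of $2^{t-1}$ digits from $[c+1]$. There are $h2^{h-1}$ digit positions in all. Any assignment of digits defines a price vector: the pair at each leaf stores the concatenation of the blocks on its path from the root. This string has length $L=2^h-1$.

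Fix a leaf $\lambda$, and let $a$ denote its string. We read $a$ using the other leaves. For the ancestor of $\lambda$ at height $t$, match the $2^{t-1}$ positions in its block to the $2^{t-1}$ leaves below its child that does not contain $\lambda$. Each such leaf shares with $\lambda$ every block of height at least $t$. So the $L$ positions are matched to distinct pairs, and the pair matched to position $r$ stores a string beginning with $a_{\le r}$.

The matching does not depend on the digits. For any $f$, Lemma C.2 therefore gives one market that sells $f(a)$ copies of $z$ under every assignment of digits. The other items earn less than $ck$ in total, so the revenue reaches $ck$ exactly when $f(a)=1$.

Let each digit encode $\lfloor\log_2(c+1)\rfloor$ bits. For each bit of each digit, choose a leaf below that digit's node and let $f$ extract the bit. After padding to a common length, the resulting markets are shattered with all targets equal to $ck$. Their number is
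$$h2^{h-1}\lfloor\log_2(c+1)\rfloor=\Omega(k\log k\log(2c)).\qquad\blacksquare$$

**Proof of Theorem 4.4.** Treat the market as a sample of size one. Suppose that deleting buyer $x$ changes the sales vector at some $p$. Compare the ordinary run at $p$ with the run in which $x$ takes nothing and everyone else chooses as usual. Their stocks never coincide after $x$, since they would then coincide at the end. So $x$ is pivotal, with cutoff $q(p)$.

By Lemma 3.4, any market with more than $\gamma^k$ buyers therefore has a buyer whose deletion changes no sales vector. Delete her, and repeat the argument on the smaller market until at most $\gamma^k$ buyers remain.

For the lower bound, take the market of Lemma C.2 with $L=\lfloor(k-1)/2\rfloor$ and $f\equiv1$. Fix a leaf $a$, and let every pair store $a$. Then $z$ is sold. If the leaf $a$ alone is deleted, the same lemma shows that $z$ is not sold.

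Deleting further buyers cannot cause $z$ to be sold. To see this, compare a unit-demand buyer's choices from two stocks $X\le X'$. If she takes nothing from $X'$, she takes nothing from $X$. If she takes an item from $X'$, then either it is out of stock in $X$ or she takes it there too. So the inequality between the stocks persists. It also persists if she acts only on the smaller stock. Hence deleting buyers can only increase the final stock, and every kernel contains all $(c+1)^L$ leaves. $\blacksquare$
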